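# A Convexity Approach to the Dantzig-LSTD Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Dantzig-LSTD estimates a value function by minimizing the $\ell_1$-norm of its parameter among the approximate solutions of the sampled LSTD equations. Geist, Scherrer, Lazaric and Ghavamzadeh showed that, for a suitable regularization factor, its error in the exact equations grows only logarithmically with the number $p$ of features. Their proof controls the matrix and the right-hand side separately, and then joins the two estimates by a perturbation argument. In this paper, we prove their theorem, with the same constants, without this decomposition. Hoeffding's inequality is applied to the residuals of $2p$ value functions that use one feature each, and convexity covers all the other candidates. As a by-product, the same bound holds for a regularization factor computed from the data.

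## 1. Introduction

Policy evaluation in reinforcement learning asks for the value function of a fixed policy, given a sample of transitions. With linear function approximation, LSTD (Bradtke & Barto, 1996) reduces this task to a linear system with estimated coefficients. When features outnumber samples, the estimated system is singular and has to be regularized.

For this purpose, Geist et al. (2012) introduced Dantzig-LSTD (D-LSTD), a temporal difference version of the Dantzig Selector (Candes & Tao, 2007). Their main result (their Theorem 1) bounds the error of its output in the exact system, both on-policy and off-policy. The proof passes through the errors in the coefficients of the system. However, the algorithm and the theorem involve these coefficients only through the residual.

This paper works with the residual from start to finish. Its sampling error is a convex function of the parameter, so it is small on an $\ell_1$-ball as soon as it is small at the vertices. After recalling the setting and earlier analyses (Sec. 2), we give the complete proof (Theorem 1) and list the steps that it removes (Sec. 3.2). The choice of the regularization factor is discussed in Sec. 4.

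## 2. LSTD and Related Work

Consider a Markov reward process with finite state space $S$, transition matrix $P$, rewards $|r(s)|\le r_{\max}$ and discount factor $\gamma\in[0,1)$. The data are $n$ i.i.d. transitions $(s_i,r(s_i),s_i')$, where $s_i$ follows an arbitrary distribution $\mu$ and $s_i'\sim P(s_i,\cdot)$. Given features $\phi=(\phi_1,\dots,\phi_p)^\top$, we write $\hat V_\theta(s)=\theta^\top\phi(s)$ and $B=\max_s\|\phi(s)\|_\infty$.

### 2.1. LSTD

The sampled LSTD system $\tilde A\theta=\tilde b$ has coefficients

$$\tilde A=\frac1n\sum_{i=1}^n\phi(s_i)\big(\phi(s_i)-\gamma\phi(s_i')\big)^\top,\qquad \tilde b=\frac1n\sum_{i=1}^n\phi(s_i)\,r(s_i).$$

The exact system has coefficients $A=\mathbb E[\tilde A]$ and $b=\mathbb E[\tilde b]$. We fix a vector $\theta^*$ with $A\theta^*=b$. Geist et al. assume that $A$ is invertible, but only the existence of $\theta^*$ is used below.

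The sampled residual is an average of features weighted by temporal differences:

$$\tilde g(\theta)=\tilde b-\tilde A\theta=\frac1n\sum_{i=1}^n\phi(s_i)\Big(r(s_i)+\gamma\hat V_\theta(s_i')-\hat V_\theta(s_i)\Big).\tag{1}$$

For fixed $\theta$, its expectation is the exact residual $g(\theta)=b-A\theta$. Both residuals are affine in $\theta$, and $g(\theta^*)=0$.

### 2.2. Related Work

The only earlier proof of the D-LSTD bound that we know is the sketch of Geist et al. (2012), which adapts an analysis of Pires (2011). It first derives a deterministic bound in terms of $\tilde A-A$ and $\tilde b-b$, and then shows that each of these errors is small. Pires & Szepesvári (2012) develop this method for general penalized estimators. Rosenbaum & Tsybakov (2010) also use separate noise levels for the matrix and the response, in regression with an uncertain design.

Two of our ingredients are classical. The first is that a Dantzig-type estimate has no larger $\ell_1$-norm than the true parameter whenever the latter is feasible. This is used by Candes & Tao (2007) and by Geist et al. Belloni et al. (2018, Sec. 3.1) combine it, for general moment equations, with a condition of uniform concentration on the resulting $\ell_1$-ball. That condition must then be verified in each application.

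The second ingredient is that a convex random function on a polytope can be controlled by a union bound over the vertices (*e.g.*, Rigollet & Hütter, 2023, Ch. 1; Luu et al., 2017, Prop. 4.3). Our contribution is to apply it to the whole residual, reward included, which makes the separate study of $\tilde A$ and $\tilde b$ unnecessary. No result of these papers is invoked in the proof.

## 3. Dantzig-LSTD

For a regularization factor $\lambda\ge0$, D-LSTD returns

$$\theta_{d,\lambda}\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\|\theta\|_1\quad\text{subject to}\quad\|\tilde g(\theta)\|_\infty\le\lambda.\tag{2}$$

This linear program has a solution whenever it is feasible. Our statements hold for every solution, and infima over $\lambda$ range over the feasible values. We assume $B>0$ and $r_{\max}>0$, since otherwise $b=\tilde b=0$ and the output $\theta_{d,\lambda}=0$ has no error.

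### 3.1. A Finite Sample Analysis

The only external tool is the inequality of Hoeffding (1963): an average of $n$ independent variables with values in $[-C,C]$ differs from its mean by more than $\lambda>0$ with probability at most $2e^{-n\lambda^2/(2C^2)}$.

**Theorem 1.** *Let $C=\big(\|\theta^*\|_1(1+\gamma)B+r_{\max}\big)B$. For each fixed $\lambda>0$, with probability at least $1-4p^2e^{-n\lambda^2/(2C^2)}$, Eq. 2 is feasible and*

$$\|A\theta_{d,\lambda}-b\|_\infty\le2\lambda.$$

*In particular, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\inf_\lambda\|A\theta_{d,\lambda}-b\|_\infty\le2\big(\|\theta^*\|_1(1+\gamma)B+r_{\max}\big)B\sqrt{\frac4n\ln\frac{8p}{\delta}}.\tag{3}$$

*Proof.* The ball $K=\{\theta:\|\theta\|_1\le\|\theta^*\|_1\}$ is the convex hull of the $2p$ deterministic points $v=\pm\|\theta^*\|_1e_k$, where $e_1,\dots,e_p$ is the standard basis. Since $\hat V_v=\pm\|\theta^*\|_1\phi_k$, Eq. 1 shows that each of the $p$ coordinates of $\tilde g(v)$ is an average of $n$ independent variables in $[-C,C]$. By Hoeffding's inequality and a union bound over these $2p^2$ averages, with the stated probability,

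$$\|\tilde g(\theta)-g(\theta)\|_\infty\le\lambda\tag{4}$$

holds at all the points $v$. It then holds on all of $K$, because its left-hand side is convex in $\theta$.

At $\theta^*$, where $g$ vanishes, Eq. 4 says that $\theta^*$ is feasible. Hence $\theta_{d,\lambda}\in K$ by minimality, and Eq. 4 at $\theta_{d,\lambda}$ gives

$$\|g(\theta_{d,\lambda})\|_\infty\le\|\tilde g(\theta_{d,\lambda})\|_\infty+\lambda\le2\lambda.$$

For Eq. 3, take $\lambda=C\sqrt{\frac4n\ln\frac{8p}{\delta}}$. The failure probability is at most $4p^2\big(\frac{\delta}{8p}\big)^2\le\delta$. □

Eq. 3 is exactly Theorem 1 of Geist et al. (2012), where $B$ is written $B_{\infty,\phi}$. The distribution $\mu$ is arbitrary, so the off-policy case is included.

### 3.2. Comparison to the Earlier Proof

The earlier proof introduces the entrywise errors $\Delta_A=\|\tilde A-A\|_{\max}$ and $\Delta_b=\|\tilde b-b\|_\infty$. From $\|M\theta\|_\infty\le\|M\|_{\max}\|\theta\|_1$, it derives the perturbation inequality

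$$\big|\,\|g(\theta)\|_\infty-\|\tilde g(\theta)\|_\infty\big|\le\Delta_A\|\theta\|_1+\Delta_b.$$

It then runs the feasibility argument at the random level $\lambda=\Delta_A\|\theta^*\|_1+\Delta_b$. Finally, it applies a vector concentration bound twice, in dimensions $p^2$ and $p$ and with different ranges. To reach Eq. 3, one must still share $\delta$ between the two events and merge the two logarithms. Tab. 1 shows what remains of these steps.

| Step | Geist et al. (2012) | Sec. 3.1 |
|---|---|---|
| Errors controlled | matrix and right-hand side | residual |
| Range and concentration estimates | two of each | one of each |
| Passage to a data-dependent $\theta$ | matrix-norm and perturbation inequalities | convexity |
| Regularization factor | random, built from both errors | any fixed number |
| Sharing $\delta$ and merging two bounds | needed | not needed |

*Table 1. Steps of the two proofs, apart from the feasibility argument that they share.*

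Both proofs rest on the geometry of the $\ell_1$-ball, and the entrywise argument can be reworked to give the same tail bound, so we claim no sharper rate. The saving comes from adding the reward to the other terms of the temporal difference *before* using concentration. The constant $C$ then needs no assembly: it is the bound on a single summand of Eq. 1.

## 4. Discussion

The value of $\lambda$ used for Eq. 3 depends on the unknown $\|\theta^*\|_1$. Geist et al. identify the oracle choice of $\lambda$ as the principal limitation of their analysis. It can be removed without any further probabilistic estimate, by letting the constraint grow with a bound on the norm. This device is not ours: it comes from the matrix uncertainty selector of Rosenbaum & Tsybakov (2010), and the form with an auxiliary variable follows Belloni et al. (2017).

Let $\ell(t)=\big(t(1+\gamma)B+r_{\max}\big)B\sqrt{\frac4n\ln\frac{8p}{\delta}}$, and define

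$$\hat t=\min\big\{t:\ \|\theta\|_1\le t\ \text{ and }\ \|\tilde g(\theta)\|_\infty\le\ell(t)\ \text{ for some }\theta\big\},\qquad\hat\lambda=\ell(\hat t).\tag{5}$$

This linear program is feasible (take $\theta=0$ and $t$ large) and bounded below by zero, so its minimum is attained. It uses only the data, $\gamma$, $B$, $r_{\max}$ and $\delta$.

**Proposition 2.** *With probability at least $1-\delta$, the error $\|A\theta_{d,\hat\lambda}-b\|_\infty$ is at most the right-hand side of Eq. 3.*

*Proof.* Let $\lambda=\ell(\|\theta^*\|_1)$. As shown above, Eq. 4 holds on $K$ with probability at least $1-\delta$. On this event, the pair $(\theta,t)=(\theta^*,\|\theta^*\|_1)$ is feasible in Eq. 5, so $\hat t\le\|\theta^*\|_1$ and $\hat\lambda\le\lambda$. A vector $\theta$ attaining the minimum in Eq. 5 is feasible in Eq. 2 at level $\hat\lambda$. Therefore $\|\theta_{d,\hat\lambda}\|_1\le\hat t$, and $\theta_{d,\hat\lambda}\in K$. Eq. 4 now gives $\|g(\theta_{d,\hat\lambda})\|_\infty\le\hat\lambda+\lambda\le2\lambda$. □

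## 5. Conclusion

We derived the D-LSTD bound from a single event: the sampled residual is accurate at the $2p$ vertices of the $\ell_1$-ball through $\theta^*$. This event makes $\theta^*$ feasible, transfers the constraint from the sampled system to the exact one, and also justifies a data-driven regularization factor.

Independence enters only through the tail bound for $2p^2$ fixed scalar averages. An extension to samples from a single trajectory would therefore require replacing only Hoeffding's inequality. As in the original theorem, the bound concerns the residual. The question raised by Geist et al. of how the value prediction error depends on $p$ is not addressed here.
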